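# THE COMPLEXITY OF VARIATIONAL INEQUALITIES WITH DISTANCE-DEPENDENT MODULI OF CONTINUITY AND MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve the variational inequality $VI(C,F)$ in a real Hilbert space $H$. Suppose that on each ball of radius $r$ about $x^*$ the operator $F$ has modulus of continuity $\omega(r,\cdot)$ and strong monotonicity constant $\eta(r)\ge0$, where $0<\eta(0+)<\infty$. We give an algorithm, not using $\omega$, which reduces a known error bound $R$ to $\varepsilon$ with $O(\int_\varepsilon^R t\,\delta(t)^{-2}dt)$ evaluations of $F$, for an explicit function $\delta$. In infinite dimensions no randomized algorithm improves this order, even for $C=H$. The lower bound requires a condition number above an absolute constant and a power condition. The latter holds for every $\omega$ if $\eta$ is constant, and for every $\eta$ if $\omega$ is of Lipschitz or Hölder type. If $\omega$ is finite and the hypotheses hold only on $C$, the same algorithm obeys a second formula. Under the same conditions, this formula is sharp for suitable sets $C$ up to constant factors in the bound and in $R$. It can be exponentially larger than the first.

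**Key Words and Phrases:** Variational inequality, boundedly Lipschitzian, boundedly strongly monotone, iterative algorithm, oracle complexity, Hilbert space.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C60.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For an operator $F$ with values in $H$ we study the problem

$$VI(C,F):\qquad x^*\in C,\quad \langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

We use the following notation:

- $S(x,r)$ is the closed ball with center $x$ and radius $r$.
- $P_C$ is the metric projection onto $C$.
- $a_\pm=\max\{\pm a,0\}$, and $\asymp$ means equality up to constant factors.

If $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, then order $(\kappa/\eta)\ln(R/\varepsilon)$ evaluations of $F$ reduce the error from $R$ to $\varepsilon$, and this order is optimal; see [9, 10, 18]. Global Hölder conditions are treated in [19].

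He and Xu [5] asked how far these two global hypotheses can be relaxed. They solved (1.1) for strongly monotone operators that are Lipschitzian on bounded sets, and they also introduced bounded strong monotonicity [5, Remark 2.2]. Their convergence factor depends on the Lipschitz constant on $C\cap S(u,\|Fu\|/\eta)$, where $u\in C$ is given.

Adaptive methods [7, 8, 13] need not know such a constant, but their estimates involve one on a set containing the iterates. For operators whose Lipschitz constant is controlled by $\|Fx\|$, see [2, 3, 17]. There the exponential dependence on the initial distance has been removed for equations, while the constrained case is left open in [3]. In convex minimization, normalized gradient methods are known to depend only on the growth of the objective near a minimizer; see [11, §3.2.3] and [4, 12].

Our purpose is to determine the cost of solving (1.1) when both hypotheses deteriorate with the distance to the solution.

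A *profile* is a pair $(\omega,\eta)$ of the following kind.

- $\omega:(0,\infty)^2\to(0,\infty]$ is nondecreasing in each variable, $\omega(r,\tau)/\tau$ is nonincreasing in $\tau$, and $\omega(r,\cdot)$ is finite for small $r$.
- $\eta:(0,\infty)\to[0,\infty)$ is nonincreasing, and $\eta_0:=\eta(0+)\in(0,\infty)$.

Fix $u\in C$ and $R>0$. We consider operators $F:X\to H$ for which (1.1) has a solution $x^*\in S(u,R)$ and

$$\|Fx-Fy\|\le\omega(r,\|x-y\|),\qquad\langle Fx-Fy,x-y\rangle\ge\eta(r)\|x-y\|^2\tag{1.2}$$

for all $r>0$ and all distinct $x,y\in X\cap S(x^*,r)$. The choice $X=H$ defines the *ambient class*, and $X=C$ defines the *intrinsic class*. These two domains occur in Sections 4 and 3 of [5], respectively. For the intrinsic class we always assume that $\omega$ is finite.

Put $m(t)=\int_0^t\eta(r)\,dr$ and

$$\begin{aligned}\delta(t)&=\sup\{\tau>0:\ \tau\,\omega(r,\tau)\le r\,m(t)\text{ for some }r\in[\tau,t]\},\\ \hat\delta(t)&=\sup\{\tau\in(0,t]:\ \tau\,\omega(t,\tau)\le t\,m(t)\}.\end{aligned}\tag{1.3}$$

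These numbers lie in $(0,t]$. Write $\mathcal N(t)=(t/\delta(t))^2$, $\hat{\mathcal N}(t)=(t/\hat\delta(t))^2$ and

$$I(\varepsilon,R)=\int_\varepsilon^R\mathcal N(t)\frac{dt}t,\qquad\hat I(\varepsilon,R)=\int_\varepsilon^R\hat{\mathcal N}(t)\frac{dt}t .$$

In the boundedly Lipschitzian case $\omega(r,\tau)=\kappa(r)\tau$, we have

$$\mathcal N(t)=\inf_{0<r\le t}\max\Big\{\frac{t^2}{r^2},\frac{\kappa(r)t^2}{r\,m(t)}\Big\},\qquad\hat{\mathcal N}(t)=\max\Big\{1,\frac{\kappa(t)t}{m(t)}\Big\}.\tag{1.4}$$

The set $C$ is regarded as known, and only evaluations of $F$ are counted. Theorem 3.3 gives one algorithm, using $R$ and $m$ but not $\omega$, whose cost is $O(I(\varepsilon,R))$ on every ambient class and $O(\hat I(\varepsilon,4R))$ on every intrinsic class.

Theorem 4.1 gives lower bounds for randomized algorithms in infinite dimensions. They have order $I(\varepsilon,R)$ for $C=H$, and order $\hat I(\varepsilon,R/240)$ for the intrinsic class on a suitable $C$. They require two conditions:

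**(C1)** $\omega(r,\tau)\ge2^{20}\eta_0\tau$ whenever $\tau\le2r$.

**(C2)** For some $\nu\in(0,1]$, either $m(t)/t^\nu$ is nondecreasing, or $\omega(r,\tau)/\tau^\nu$ is nondecreasing in $\tau$ for every $r$.

Something like (C1) is necessary, since one evaluation solves the problem when $\kappa=\eta$. Condition (C2) holds with $\nu=1$ whenever $\eta$ is constant or $\omega(r,\tau)=\kappa(r)\tau$. There is no restriction on the growth of $\omega$ in $r$.

For example, let $\eta$ be constant and $\kappa(r)=\kappa_0e^r$, with $\kappa_0\ge2^{20}\eta$. Reaching distance $1$ costs order $R^2/\ln^2R$ in the ambient class. In the intrinsic class the worst-case cost is exponential in $R$. We have not tried to optimize numerical constants.

We need three elementary lemmas. Given $b>0$, $x\in C$ and $w\in H$, let $\alpha$ be the largest number in $(0,1]$ with $\|P_C(x-\alpha w)-x\|\le b$. Put $T_b(x,w)=P_C(x-\alpha w)$ and call $\alpha$ the *factor* of this step. If $\alpha<1$, the step has length $b$.

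**Lemma 1.1.** *Let $x^+=T_b(x,w)$ have factor $\alpha$. For $z\in C$,*

$$\|x^+-z\|^2\le\|x-z\|^2-\|x^+-x\|^2-2\alpha\langle w,x^+-z\rangle.\tag{1.5}$$

*For $z\in C\cap S(x,b)$,*

$$\langle w,z-x^+\rangle\ge\langle x-x^+,z-x^+\rangle\ge-\tfrac14\|z-x\|^2.\tag{1.6}$$

*In particular, $x^+$ is the projection of $x-w$ onto $C\cap S(x,b)$.*

*Proof.* The characterization of $P_C$ gives $\alpha\langle w,z-x^+\rangle\ge\langle x-x^+,z-x^+\rangle$, which is (1.5). The right side is at least $\|x-x^+\|(\|x-x^+\|-\|z-x\|)$. This is at least $-\frac14\|z-x\|^2$, and it is nonnegative if $\alpha<1$ and $z\in S(x,b)$. Hence (1.6) holds. □

**Lemma 1.2.** *Let $f:[0,r]\to\mathbb R$ satisfy $f(0)=0$ and have difference quotients in $[c,L]$, where $c\ge0$. Then the radial map $\Theta v=f(\|v\|)v/\|v\|$, $\Theta0=0$, is $c$-strongly monotone on $S(0,r)$. On that ball,*

$$\|\Theta v-\Theta v'\|^2\le L\langle\Theta v-\Theta v',v-v'\rangle.$$

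*Proof.* Write $v=ae$ and $v'=a'e'$ with $a,a'\ge0$ and unit vectors $e,e'$. Put $\gamma=1-\langle e,e'\rangle$. Both claims follow by comparing terms in

$$\begin{aligned}\|v-v'\|^2&=(a-a')^2+2aa'\gamma,\\ \|\Theta v-\Theta v'\|^2&=(f(a)-f(a'))^2+2f(a)f(a')\gamma,\\ \langle\Theta v-\Theta v',v-v'\rangle&=(f(a)-f(a'))(a-a')+(f(a)a'+f(a')a)\gamma.\qquad\square\end{aligned}$$

**Lemma 1.3.** *For $a\ge1$,*

$$a^{-2}\mathcal N(t)\le\mathcal N(t/a)\le a^2\mathcal N(t),\qquad\hat{\mathcal N}(t/a)\le a^2\hat{\mathcal N}(t).$$

*Proof.* The first inequality holds because $\delta$ is nondecreasing. By concavity, $m(t/a)\ge m(t)/a$. So if $(\tau,r)$ is admissible for $t$ in (1.3), then $(\tau/a^2,r/a)$ is admissible for $t/a$. Thus $\delta(t/a)\ge\delta(t)/a^2$, and the same argument applies to $\hat\delta$. □

## 2. Uniqueness and a Priori Estimates

Set $g(x)=\langle Fx-Fx^*,x-x^*\rangle$. By (1.1) and monotonicity,

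$$0\le g(x)\le\langle Fx,x-x^*\rangle,\qquad x\in C.\tag{2.1}$$

**Lemma 2.1.** *In either class, $g(x)\ge t\,m(t)$ for $x\in C$ and $t=\|x-x^*\|$. In particular, (1.1) has only one solution.*

*Proof.* Let $x=x^*+te$ with $\|e\|=1$, and let $0=t_0<\dots<t_l=t$. By (1.2),

$$\langle F(x^*+t_ie)-F(x^*+t_{i-1}e),e\rangle\ge\eta(t_i)(t_i-t_{i-1}).$$

Sum over $i$ and refine the partition. A second solution $x$ would satisfy $g(x)\le0$, which is impossible. □

The next result compares $F$ far from $x^*$ with a dilation of its restriction to a small ball. The error is controlled by $g$, which also measures the progress of a projection step.

**Theorem 2.2.** *Let $F$ belong to the ambient class. For $0<r\le R$ put $s=r/(4R)$ and*

$$\Phi x=Fx^*+s^{-1}\big[F(x^*+s(x-x^*))-Fx^*\big].$$

*Then, for distinct $x,y\in S(x^*,2R)$ and $0<\tau\le r/2$,*

$$\|\Phi x-\Phi y\|\le\frac{\omega(r,\|x-y\|)}s,\qquad\|Fx-\Phi x\|\le\frac{\omega(r,\tau)}s+\frac{g(x)}\tau.$$

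*Proof.* The first inequality follows from (1.2). For the second, replace $F$ by $F(x^*+\cdot)-Fx^*$, so that $x^*=0$ and $F0=0$. Let $\|h\|=\tau$ and $z=sx+h\in S(0,r)$. Monotonicity gives

$$0\le s\langle Fx-Fz,x-z\rangle+(1-s)\langle Fz,z\rangle=s(1-s)g(x)-\langle sFx-Fz,h\rangle .$$

Since $\|Fz-s\Phi x\|\le\omega(r,\tau)$, we get

$$\langle Fx-\Phi x,h\rangle\le g(x)+\tau\omega(r,\tau)/s.$$

Now maximize over $h$. □

**Remark 2.3.** The test point $z$ need not lie in $C$. This is why the two classes behave differently.

## 3. Iterative Algorithms

A *trial* has inputs $u\in C$, $R\ge\|u-x^*\|$ and an integer $N\ge1$. Its parameters are

$$b=\frac{8R}{\sqrt N},\qquad\lambda=\frac{96R}{N\,m(R)},\qquad M=\frac{R\,m(R)}{384\,b},\qquad\lambda_0=\frac{b^2}{MR}.$$

Note that $4\lambda Mb=R^2/N$.

**Phase 1.** Starting from $z_0=u$, compute $z_{k+1}=T_b(z_k,\lambda_0Fz_k)$. Stop at the first $k$ for which the factor is $1$ or $k=N-1$. Put $v_0=Fz_k$.

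**Phase 2.** Starting from $x_0=u$, compute for $0\le k<N$

$$\begin{cases}y_k=T_b(x_k,\lambda v_k),\\ \theta_k=M/\max\{M,\|Fy_k-v_k\|\},\\ x_{k+1}=T_b(x_k,\lambda\theta_kFy_k),\\ v_{k+1}=v_k+\theta_k(Fy_k-v_k).\end{cases}\tag{3.1}$$

Let $\alpha_k$ be the factor of the step defining $x_{k+1}$, and let $\mu_k=\alpha_k\theta_k$. The trial is *accepted* if $\sum_k\mu_k\ge N/6$. Its output is then

$$\bar y=\sum_k\mu_ky_k\Big/\sum_k\mu_k .$$

A trial evaluates $F$ at most $2N$ times, always in $C$. Scheme (3.1) is modeled on Popov's method [15]. A clipped update like that of $v_k$ is used for gradient estimation in [6].

**Lemma 3.1.** *In either class, every trial satisfies*

$$\|x_k-x^*\|^2\le2R^2,\qquad\sum_k\|x_{k+1}-x_k\|^2\le4R^2,\qquad\lambda\sum_k\mu_kg(y_k)\le R^2.\tag{3.2}$$

*If the trial is accepted, then $\|\bar y-x^*\|\le R/2$.*

*Proof.* Apply (1.6) to the step defining $y_k$, with $z=x_{k+1}$. Since $\mu_k\le1$ and $\mu_k\|Fy_k-v_k\|\le M$, we obtain

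$$\lambda\mu_k\langle Fy_k,x_{k+1}-y_k\rangle\ge-\tfrac14\|x_{k+1}-x_k\|^2-2\lambda Mb.$$

Together with (1.5) and (2.1), this gives

$$2\lambda\mu_kg(y_k)+\tfrac12\|x_{k+1}-x_k\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+R^2/N.$$

Summation proves (3.2).

For $t\ge R/4$ we have $m(t)\ge m(R)/4$. Lemma 2.1 therefore yields $\|y_k-x^*\|\le R/4+4g(y_k)/m(R)$. For an accepted trial, averaging gives

$$\|\bar y-x^*\|\le\frac R4+\frac{24R^2}{\lambda N\,m(R)}=\frac R2.\qquad\square$$

**Lemma 3.2.** *A trial is accepted if $F$ is in the ambient class and $N\ge2^{40}\mathcal N(R)$. It is also accepted if $F$ is in the intrinsic class and $N\ge2^{40}\hat{\mathcal N}(2R)$.*

*Proof.* We first find a map $\Phi$ on $C\cap S(x^*,2R)$ such that $\Phi x^*=Fx^*$ and

$$\|\Phi x-\Phi y\|\le\frac M{24}\ \text{ if }\|x-y\|\le b,\qquad\|Fx-\Phi x\|\le\frac M8+\frac{g(x)}{512\,b}.\tag{3.3}$$

Put $\tau_0=2^{16}b$, so that $4R\,m(R)/\tau_0\le M/24$.

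In the ambient case $\tau_0\le\delta(R)/2$. Hence some $r\in[\tau_0,R]$ satisfies

$$\frac{4R}r\,\omega(r,\tau_0)\le\frac{4R\,m(R)}{\tau_0}.$$

Theorem 2.2 with $\tau=512b$ gives (3.3).

In the intrinsic case $\tau_0\le\hat\delta(2R)/2$. Hence $\omega(2R,\tau_0)\le2R\,m(2R)/\tau_0\le M/24$, and we take $\Phi=F$.

In both cases $b\le2^{-16}R$. Subdividing the segment $[x^*,x]$ into pieces of length at most $b$, we deduce for $x\in C\cap S(x^*,R+b)$ that

$$\|\Phi x-Fx^*\|\le\frac{MR}{12b},\qquad\|Fx-Fx^*\|\le\frac{MR}{12b}+\frac{g(x)}{512\,b}.\tag{3.4}$$

*Phase 1.* Suppose $\|z_k-x^*\|\le R$. By (1.1) and (3.4),

$$\langle Fz_k,z_{k+1}-x^*\rangle\ge g(z_k)-b\|Fz_k-Fx^*\|\ge\tfrac12g(z_k)-\tfrac1{12}MR.$$

If this step has factor $\alpha$, then (1.5) gives

$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\|z_{k+1}-z_k\|^2-\alpha\lambda_0g(z_k)+b^2/6.$$

Each step with $\alpha<1$ therefore decreases the squared distance by at least $5b^2/6$. Since $6R^2/(5b^2)<N-1$, the phase stops with $\alpha=1$ at some $z_k\in S(x^*,R)$.

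At that step $\lambda_0g(z_k)\le2Rb+b^2/6\le3Rb$, so $g(z_k)\le3MR^2/b$. Applying (3.4) to $z_k$ and $y_0$, we get

$$\|v_0-\Phi y_0\|\le MR^2/b^2=MN/64.\tag{3.5}$$

*Phase 2.* By (3.2), all $x_k$ and $y_k$ lie in $S(x^*,2R)$. Put

$$e_k=\|Fy_k-\Phi y_k\|,\qquad\beta_k=\|v_k-\Phi y_k\|.$$

Call $k$ *exceptional* if $\alpha_k<1$ or $\theta_ke_k>M/4$.

By (3.2), at most $4R^2/b^2=N/16$ indices have $\alpha_k<1$. Every other exceptional index satisfies, by (3.3),

$$\lambda\mu_kg(y_k)>64\lambda Mb=16R^2/N.$$

By (3.2) again, there are at most $N/16$ of these. The number $n_0$ of exceptional indices is thus at most $N/8$.

Among the remaining indices, let $n_1$ have $\theta_k<1$ and let $n_2$ have $\theta_k=1$. Then

$$\|v_{k+1}-\Phi y_k\|\le\begin{cases}\beta_k+M,&k\text{ exceptional},\\ \beta_k-M/2,&k\text{ not exceptional},\ \theta_k<1,\\ \beta_k+M/4,&k\text{ not exceptional},\ \theta_k=1.\end{cases}$$

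The first case uses $\|v_{k+1}-v_k\|\le M$. The other two use the bound $(1-\theta_k)\beta_k+\theta_ke_k$, and in the second case also $\theta_k\beta_k\ge M-\theta_ke_k$.

The path $y_k,x_k,x_{k+1},y_{k+1}$ and (3.3) give $\|\Phi y_{k+1}-\Phi y_k\|\le M/8$. Summing over $k$ and using (3.5), we find

$$0\le\frac N{64}+\frac N8+n_0-\frac{n_1}2+\frac{n_2}4.$$

Since $n_1=N-n_0-n_2$, it follows that $\sum_k\mu_k\ge n_2\ge11N/48>N/6$. □

The complete algorithm runs trials with $N=1,2,4,\dots$ until one is accepted. It then replaces $(u,R)$ by $(\bar y,R/2)$ and repeats. It stops when the current radius is at most $\varepsilon$.

**Theorem 3.3.** *There is an absolute constant $K$ with the following property. For every profile, every $C$ and every $0<\varepsilon\le R/2$, the algorithm returns a point of $C\cap S(x^*,\varepsilon)$ after at most*

(i) *$K\,I(\varepsilon,R)$ evaluations, if $F$ is in the ambient class;*

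(ii) *$K\,\hat I(\varepsilon,4R)$ evaluations, if $F$ is in the intrinsic class.*

*Proof.* By Lemma 3.1, each stage halves a valid error bound. By Lemma 3.2, the stage with radius $t=2^{-i}R>\varepsilon$ costs at most $2^{43}\mathcal N(t)$ in case (i), and at most $2^{43}\hat{\mathcal N}(2t)$ in case (ii). Lemma 1.3 gives

$$\mathcal N(t)\le\frac4{\ln2}I(t/2,t),\qquad\hat{\mathcal N}(2t)\le\frac4{\ln2}\hat I(2t,4t),\qquad I(\varepsilon/2,\varepsilon)\le4I(\varepsilon,2\varepsilon).$$

Summing over the stages completes the proof. □

## 4. Optimality of the Algorithm

A *randomized algorithm* generates points $z_1,z_2,\dots$, where $z_k$ is a measurable function of a random seed and of $Fz_1,\dots,Fz_{k-1}$. Its output counts as one of these points. It may depend arbitrarily on $C,\omega,\eta,R$ and $\varepsilon$. In this section the initial point is $0$.

**Theorem 4.1.** *Let $H$ be separable and infinite-dimensional, let the profile satisfy* (C1) *and* (C2)*, and let $0<\varepsilon\le R/240$. There is a constant $c>0$, depending only on $\nu$, such that the following hold.*

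(i) *Let $C=H$. For every randomized algorithm and every $p>0$, the ambient class contains an $F$ for which, with probability at least $1-p$, none of the first $c\,I(\varepsilon,R)$ points lies in $S(x^*,\varepsilon)$.*

(ii) *If $\omega$ is finite, there is a closed convex set $C\ni0$, independent of the algorithm and of $p$, for which the same holds in the intrinsic class with $c\,\hat I(\varepsilon,R/240)$ points.*

The proof uses an operator that reveals one coordinate per evaluation, even after small perturbations of the query. This method of proof comes from [1, 10, 11]. The difficulty here is to respect the profile at all radii at once.

We start with a running maximum. Fix $n\ge1$ and $0<h\le1$. For $u=(u_0,\dots,u_n)$ put $\bar u=\max_iu_i$ and

$$c_{-1}=\max\{h,\bar u-h\},\qquad c_i=\max\{c_{i-1},u_i\},\qquad(Au)_i=\tfrac12(c_i-c_{i-1}).\tag{4.1}$$

**Lemma 4.2.** *The map $A$ is firmly nonexpansive, and $\|Au\|\le h/2$. Moreover, $Au=0$ if $\bar u\le h$.*

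*Proof.* Let $w=2Au$, whose entries are nonnegative, and let $s_i=w_0+\dots+w_i$. Then $s_n=\min\{h,(\bar u-h)_+\}$, which proves the last two claims.

Put $\zeta=c_{-1}-h\ge0$ and $e_i=c_i-u_i\ge0$. We have

$$u_i=h+\zeta+s_i-e_i,\qquad e_iw_i=0,\qquad\zeta(h-s_n)=0.$$

Let $\Delta$ denote differences between two inputs. The last two relations give $\Delta e_i\Delta w_i\le0$ and $\Delta\zeta\Delta s_n\ge0$. Therefore

$$\langle\Delta w,\Delta u\rangle\ge\sum_i\Delta w_i\Delta s_i=\tfrac12\|\Delta w\|^2+\tfrac12(\Delta s_n)^2 .$$

Hence $\langle\Delta(Au),\Delta u\rangle\ge\|\Delta(Au)\|^2$. □

Next we damp $A$ near the origin without losing monotonicity. The construction is a variant of the parallel sum [14], with one additional coordinate.

**Lemma 4.3.** *There is a monotone map $\Gamma$ on $\mathbb R\times\mathbb R^{n+1}$ such that:*

(i) *$\Gamma(t,u)=(0,Au)$ if $t\ge1$;*

(ii) *$\Gamma(t,u)=0$ if $t\ge0$ and $Au=0$;*

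(iii) *on $\{|t|\le r,\ \|u\|\le r\}$, the map $\Gamma$ is $21\varrho$-Lipschitzian and bounded by $4h\varrho$, where $\varrho=\min\{1,r\}$.*

*Proof.* For $a\ge0$ put $\chi(a)=\min\{a,h\}$ and

$$q(t,a)=\chi(a)\min\{1,a+(t+a)_+\},\qquad f(t,a)=\int_0^aq(t,s)\,ds-\int_0^1\chi(s)(t+s)_-\,ds.$$

The function $q(t,\cdot)$ increases strictly from $0$ until it reaches $h$, and it equals $h$ for $a\ge1$. For $0\le s\le1$,

$$q(t,s)-\chi(s)(t+s)_-=\chi(s)\min\{1,t+2s\}.$$

Thus $f(t,\|v\|)$ is concave in $t$ and convex in $v$. Its gradient in $v$ is $\Theta_tv=q(t,\|v\|)v/\|v\|$. Its derivative in $t$ is $\psi(t,\|v\|)$, where

$$\psi(t,a)=\int_0^1\chi(s)\mathbf 1_{\{s<-t\}}ds+\int_0^a\chi(s)\mathbf 1_{\{-t<s<(1-t)/2\}}ds.$$

Consequently, $(t,v)\mapsto(-\psi(t,\|v\|),\Theta_tv)$ is monotone [16].

We record four estimates, valid when $|t|,|t'|,a,a'\le r$:

(a) $|q(t,a)-q(t,a')|\le5\varrho|a-a'|$;

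(b) $|\psi(t,a)-\psi(t,a')|\le|q(t,a)-q(t,a')|$;

(c) $|\psi(t,a)-\psi(t',a)|\le3\varrho|t-t'|$;

(d) $q(t',a+|t-t'|)\ge q(t,a)$.

For (a), the second factor of $q$ is at most $3\varrho$, has slope at most $2$, and is constant for $a\ge1$. For (b), $\partial_aq\ge2\chi(a)$ almost everywhere on the set where $\partial_a\psi\ne0$. For (c), the two integrands change on sets of total length at most $\frac52|t-t'|$ inside $[0,\varrho]$. Estimate (d) is immediate and holds for all arguments.

Given $(t,u)$, consider the equation

$$\Theta_tv=A(u-v+\Theta_tv).\tag{4.2}$$

For $\|v\|=1$, the left side minus the right side has inner product at least $h/2$ with $v$. Brouwer's theorem therefore gives a solution.

Write $w=\Theta_tv$. For any two solutions of (4.2), with possibly different $(t,u)$, firm nonexpansiveness gives

$$\langle\Delta w,\Delta u-\Delta v\rangle\ge0.\tag{4.3}$$

If $(t,u)$ is fixed, (4.3) and Lemma 1.2 force $\Delta w=0$. Since $\|w\|\le h/2$, the vector $w$ determines $v$. Thus the solution is unique, and we define

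$$\Gamma(t,u)=(-\psi(t,\|v\|),\Theta_tv).$$

This map is monotone by (4.3) and the monotonicity noted above. In case (i) the solution is $v=Au$, and in case (ii) it is $v=0$. In both cases $\psi(t,\|v\|)=0$.

It remains to prove (iii). Comparing with $u=v=0$ in (4.3) gives $\|v\|\le\|u\|$. Hence $\|w\|\le3h\varrho$ and $0\le\psi\le2h\varrho$, which proves the bound on $\Gamma$.

For fixed $t$, Lemma 1.2, (a) and (4.3) give $\|\Delta w\|\le5\varrho\|\Delta u\|$. By (b), $\Gamma(t,\cdot)$ is $10\varrho$-Lipschitzian.

Now let $\|u\|<r$ and $|t'-t|<r-\|u\|$. There is a unique $\tilde v$ with $\Theta_{t'}\tilde v=w$. Applying (d) in both directions gives $\|\tilde v-v\|\le|t-t'|$. This $\tilde v$ solves (4.2) at $(t',\tilde u)$, where $\tilde u=u-v+\tilde v$. By (a)–(c) and the preceding paragraph,

$$\begin{aligned}\|\Gamma(t,u)-\Gamma(t',u)\|&\le\|\Gamma(t,u)-\Gamma(t',\tilde u)\|+\|\Gamma(t',\tilde u)-\Gamma(t',u)\|\\&\le(8+10)\varrho|t-t'|.\end{aligned}$$

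Subdivision and continuity in $u$ remove the restrictions on $t'$ and $u$. Finally, $18^2+10^2<21^2$. □

We now build one block of the hard operator. Let $h=n^{-1/2}$, and index $\mathbb R^{n+2}$ by $0,\dots,n+1$. Define

$$\bar\xi_0=16,\qquad\bar\xi_i=(16-4i/n)h\quad(1\le i\le n),\qquad\bar\xi_{n+1}=2,$$

and the closed convex cone

$$\mathcal K_n=\{x:\ x_{n+1}\ge0,\ x_i\le\bar\xi_ix_{n+1}/2\ \text{ for }1\le i\le n\}.$$

**Lemma 4.4.** *Let $y_0=0$, $0\le y_i\le32h$ for $1\le i\le n$, and $0\le y_{n+1}\le68$. There is a monotone map $G$ on $\mathbb R^{n+2}$ with the following properties.*

(i) *$G=0$ on $S(0,h/3)$ and on $\mathcal K_n\cap S(0,1/10)$.*

(ii) *For $x,x'\in S(0,r)$,*

$$\|Gx-Gx'\|\le2^{17}n\min\{1,r\}\min\{h,\|x-x'\|\}.$$

(iii) *Fix $0\le l\le n$. On the set where $|x_i-\bar\xi_i|\le h/n$ for all $i\ge l$, the vector $Gx+y$ vanishes beyond coordinate $l$ and depends only on $x_0,\dots,x_l$. If $l=0$, it equals $(64,0,\dots,0)$.*

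*Proof.* Define the linear maps

$$Ex=(hx_0,x_1,\dots,x_n),\qquad\ell(x)=\frac h{64}\langle y,x\rangle,$$

$$Bx=Ex-\ell(x)(1,\dots,1),\qquad Lx=(x_{n+1},Bx).$$

Since $\|y\|\le76$, we have $|\ell(x)|\le1.2h\|x\|$, $\|B\|\le3$ and $\|L\|^2\le10$. Put

$$Gx=128\,n\,L^*\Gamma(x_{n+1}+h,Bx).$$

This map is monotone.

On both sets in (i), we have $x_{n+1}+h\ge0$ and all entries of $Bx$ are at most $h$. For the second set, this follows from $(Ex)_i\le8h\|x\|$. Lemmas 4.2 and 4.3(ii) now give (i).

For (ii) we may assume $r\ge h/3$. Then $|x_{n+1}+h|\le4r$ and $\|Bx\|\le3r$, so Lemma 4.3(iii) applies with radius $4r$ and gives the estimate.

For (iii), put $u=Ex$. The hypothesis gives

$$u_l>u_{l+1}>\dots>u_n\ge11h,\qquad1\le x_{n+1}\le3.$$

Hence $\ell(x)\le\bar u/2+204h/64$, and the largest entry of $Bx$ is $\bar u-\ell(x)\ge2h$.

When the largest entry is at least $2h$, formula (4.1) starts from that entry minus $h$. Its increments are then unaffected by a common shift. Thus $A(Bx)=Au$, and the entries of $Au$ sum to $h/2$. By Lemma 4.3(i),

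$$Gx=128\,n\,B^*Au=128\,n\,E^*Au-y.$$

The running maximum does not change after index $l$, and $\bar u=\max_{i\le l}u_i$. If $l=0$, then $Au=(h/2,0,\dots,0)$. This proves (iii). □

*Proof of Theorem 4.1.* We treat both parts together.

**Step 1: the scales.** Put $R_j=8^{1-j}R/24$, and let $J$ be the largest index with $R_J\ge\varepsilon$. For $1\le j\le J$, write $m_j=m(R_j)$ and $\sigma_j=m_j/R_j\le\eta_0$. Set $m_{J+1}=0$.

Let $N_j=\mathcal N(R_j)$ in part (i), and $N_j=\hat{\mathcal N}(R_j/10)$ in part (ii). Put

$$\rho=8^{-\nu},\qquad\Lambda=2^{25}(1-\rho)^{-1/2}.$$

Call $j$ *dominant* if $\rho^jN_j\ge\rho^iN_i$ for all $j\le i\le J$. For each $j$, a maximizer $i\ge j$ of $\rho^iN_i$ is dominant and satisfies $N_j\le\rho^{i-j}N_i$. So the dominant indices carry at least the fraction $1-\rho$ of $\sum_jN_j$.

Call $j$ *active* if it is dominant and $N_j\ge\Lambda^2$. Let $n_j=\lfloor N_j/\Lambda^2\rfloor$ for active $j$, and $n_j=1$ otherwise. Put $b_j=R_j/\sqrt{n_j}$. Then

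$$d:=1+\sum_{j=1}^J(n_j+1)\ge(1-\rho)\Lambda^{-2}\sum_{j=1}^JN_j .$$

By Lemma 1.3, $d\ge c\,I(\varepsilon,R)$ in part (i) and $d\ge c\,\hat I(\varepsilon,R/240)$ in part (ii). It suffices to show that the first $d$ points fail.

**Step 2: an operator on $\mathbb R^d$.** Let $k_1=1$ and $k_{j+1}=k_j+n_j+1$. The $j$th *window* of $x\in\mathbb R^d$ is $x^{(j)}=(x_{k_j},\dots,x_{k_{j+1}})$. Let $Z_j=\{k_j+1,\dots,k_{j+1}\}$.

Define $\xi\in\mathbb R^d$ by $\xi^{(j)}=R_j\bar\xi$, using $n=n_j$. This is consistent at shared coordinates because $2R_j=16R_{j+1}$. Also,

$$\|\xi\|^2\le512\sum_{j\ge1}R_j^2<R^2.$$

Choose $\beta\in(0,R_J)$ such that $\beta\le b_j/n_j$ and $\eta_0\beta\le\sigma_j\xi_i$ for all $j$ and all $i\in Z_j$.

Define $D:\mathbb R^d\to\mathbb R^d$ as follows. Put $(Dx)_1=\eta_0x_1$. On the coordinates $Z_j$, let $D$ be the radial map associated with $a\mapsto\max\{m(a),\sigma_ja\}$, plus the coordinatewise monotone map

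$$x_i\mapsto(\eta_0-\sigma_j)\min\{2\beta,(x_i-\xi_i+\beta)_+\}.$$

The radial function equals $m(a)$ for $a\le R_j$ and $\sigma_ja$ for $a\ge R_j$. Its slopes on $[0,r]$ lie in $[\eta(r),\eta_0]$. Thus $D0=0$, and by Lemma 1.2, $D$ is $2\eta_0$-Lipschitzian and is $\eta(r)$-strongly monotone on $S(0,r)$.

If $x_{k_{j+1}}\ge R_j$, then $D$ acts coordinatewise on $Z_j$. If, in addition, $i\in Z_j$ and $|x_i-\xi_i|\le\beta$, then

$$(Dx)_i=\eta_0(x_i-\xi_i)+\gamma_i,\qquad\gamma_i:=\sigma_j\xi_i+(\eta_0-\sigma_j)\beta\le2\sigma_j\xi_i.\tag{4.4}$$

In window $j$, let $y^j$ have first entry $0$, interior entries $\gamma_i/m_j$, and last entry $(\gamma_{k_{j+1}}+64m_{j+1})/m_j$. This vector meets the hypotheses of Lemma 4.4. With the resulting map $G$, put

$$G_jx=m_j\,G(x^{(j)}/R_j),$$

extended by zero outside the window. Finally, define

$$W(x)=Dx+\sum_jG_jx-\eta_0(x-\xi).$$

This map has the following property for each $1\le k\le d$.

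**(P)** *On the set where $|x_i-\xi_i|\le\beta$ for all $i\ge k$, the vector $W(x)$ vanishes beyond coordinate $k$ and depends only on $x_1,\dots,x_k$.*

Indeed, windows with $k_{j+1}\le k$ involve only the first $k$ coordinates. In every other window, $D$ acts coordinatewise on $Z_j$, and Lemma 4.4(iii) applies with $l=(k-k_j)_+$. At a coordinate $i>k$, the maps $G_j$ contribute exactly $-\gamma_i$, since the two terms $64m_{j+1}$ cancel at a shared coordinate. Now use (4.4).

**Step 3: embedding in $H$.** Choose orthonormal vectors in $H$ indexed by the sequences of positive integers of length $1,\dots,d$. For $\pi\in\mathbb N^d$, let $e_{\pi|k}$ be the vector indexed by its first $k$ terms. Put

$$V_\pi x=\sum_{k=1}^dx_ke_{\pi|k},\qquad F_\pi z=\eta_0z+V_\pi W(V_\pi^*z+\xi),\qquad x_\pi^*=-V_\pi\xi.$$

Equivalently, with $x=V_\pi^*(z-x_\pi^*)$,

$$F_\pi z=\eta_0(z-V_\pi V_\pi^*z)+V_\pi\Big(Dx+\sum_jG_jx\Big).\tag{4.5}$$

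Thus $F_\pi x_\pi^*=0$ and $\|x_\pi^*\|\le R$. The second inequality of (1.2) holds with $X=H$.

For part (ii), let $\mathcal K=\{x:x^{(j)}\in\mathcal K_{n_j}\text{ for all }j\}$ and

$$C=\{z\in H:\ V_\pi^*z+\xi\in\mathcal K\ \text{ for all }\pi\in\mathbb N^d\}.$$

This set is closed and convex. If $z=0$ or $z=x^*_{\pi'}$, then $V_\pi^*z+\xi$ has the form $(0,\dots,0,\xi_{k+1},\dots,\xi_d)$ with $0\le k\le d$. Every such vector lies in $\mathcal K$. Hence $C$ contains $0$ and all the points $x_\pi^*$.

**Step 4: the modulus of continuity.** Fix $r$ with $\omega(r,\cdot)$ finite, and let $0<\tau\le2r$. Take $x,x'\in S(0,r)\subset\mathbb R^d$ with $\|x-x'\|\le\tau$. In part (ii), assume also that $x,x'\in\mathcal K$. Put

$$r_j=\max\{\|x^{(j)}\|,\|x'^{(j)}\|\},\qquad\tau_j=\|x^{(j)}-x'^{(j)}\|,\qquad\Delta_j=2^{-17}\|G_jx-G_jx'\|.$$

Each coordinate lies in at most two windows, so $\sum r_j^2\le4r^2$ and $\sum\tau_j^2\le2\tau^2$. For any set $Y$ of indices, the same observation gives

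$$\Big\|\sum_{j\in Y}(G_jx-G_jx')\Big\|^2\le2^{35}\sum_{j\in Y}\Delta_j^2.\tag{4.6}$$

By Lemma 4.4(ii),

$$\Delta_j\le\frac{m_j\min\{r_j,R_j\}}{b_j}\min\Big\{1,\frac{\tau_j}{b_j}\Big\}.\tag{4.7}$$

If $j$ is not active, this gives $\Delta_j\le\eta_0\tau_j$. Therefore all terms of (4.5), apart from the active $G_j$, together have Lipschitz constant at most $(2+2^{18})\eta_0$. By (C1), they contribute at most $\omega(r,\tau)/2$.

Now let $j$ be active with $\Delta_j\ne0$. We claim that

$$a_j:=\frac{m_j\min\{r,R_j\}}{b_j}\le\frac{20}\Lambda\,\omega(r,b_j).\tag{4.8}$$

In part (i), Lemma 4.4(i) gives $r':=\min\{r,R_j\}\ge b_j/3$. Since $b_j\ge\Lambda\delta(R_j)$, the number $\tau'=2b_j/\Lambda$ lies in $(\delta(R_j),r']$. By (1.3), $r'm_j<\tau'\omega(r',\tau')$, which implies (4.8).

In part (ii), Lemma 4.4(i) gives $r>t:=R_j/10$. Since $b_j\ge10\Lambda\hat\delta(t)$, the number $\tau'=b_j/(5\Lambda)$ lies in $(\hat\delta(t),t]$. Hence $R_jm_j/100\le t\,m(t)<\tau'\omega(t,\tau')$, which again implies (4.8).

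Put $w=20\,\omega(r,\tau)/\Lambda$. By (4.7) and (4.8), the indices under consideration fall into three groups.

1. If $b_j\ge\tau$, then $\Delta_j\le w\tau_j/\tau$, because $\omega(r,b_j)/b_j\le\omega(r,\tau)/\tau$.
2. If $b_j<\tau$ and $R_j\ge r$, then $\Delta_j\le wr_j/r$.
3. If $b_j<\tau$ and $R_j<r$, then $\Delta_j\le a_j=m_j\sqrt{n_j}\le w$.

If the third group is nonempty, let $j_0$ be its least index. We show that its members satisfy

$$a_j^2\le2\rho^{j-j_0}w^2.\tag{4.9}$$

Under the first alternative in (C2), $m_j\le\rho^{j-j_0}m_{j_0}$. Dominance of $j_0$ gives $n_j\le2\rho^{j_0-j}n_{j_0}$, and (4.9) follows.

Under the second alternative, (4.8) gives $a_j/w\le(b_j/\tau)^\nu$. Moreover,

$$a_jb_j=m_jR_j\le8^{j_0-j}a_{j_0}b_{j_0}\le8^{j_0-j}w\tau.$$

Hence $(a_j/w)^2\le(a_j/w)^{1+\nu}\le\big(a_jb_j/(w\tau)\big)^\nu\le\rho^{j-j_0}$, which proves (4.9).

Summing over the three groups, we obtain

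$$\sum_{j\text{ active}}\Delta_j^2\le\Big(2+4+\frac2{1-\rho}\Big)w^2\le\frac{8w^2}{1-\rho}.$$

By (4.6) and the choice of $\Lambda$, the active terms contribute at most $\omega(r,\tau)/2$. Thus every $F_\pi$, restricted to $C$ in part (ii), belongs to the required class.

**Step 5: the choice of $\pi$.** Fix the algorithm and $p>0$. We choose deterministic integers $\pi_1,\dots,\pi_d$ while simulating its run.

Suppose that $\pi_1,\dots,\pi_{k-1}$ and the random points $z_1,\dots,z_k$ are defined. As $\pi_k\to\infty$, the vectors $e_{\pi|k}$ tend weakly to zero. By dominated convergence, we can fix $\pi_k$ so that

$$\Pr\Big\{\max_{i\le k}|\langle z_i,e_{\pi|k}\rangle|>\beta\Big\}\le p/d.$$

Define $x\in\mathbb R^d$ by $x_l=\xi_l+\langle z_k,e_{\pi|l}\rangle$ for $l\le k$, and $x_l=\xi_l$ for $l>k$. Answer the query $z_k$ with

$$\eta_0z_k+\sum_{l\le k}W(x)_l\,e_{\pi|l}.$$

This determines $z_{k+1}$ without reference to later terms of $\pi$.

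With probability at least $1-p$, we have $|\langle z_i,e_{\pi|k}\rangle|\le\beta$ for all $i\le k\le d$. On this event, (P) shows that the simulated answer to each $z_i$ equals $F_\pi z_i$. The simulated run is then the true run on $F_\pi$. For all $i\le d$,

$$\|z_i-x_\pi^*\|\ge\langle z_i-x_\pi^*,e_{\pi|d}\rangle\ge2R_J-\beta>\varepsilon.\qquad\square$$

## 5. Examples

Let $H$ be separable and infinite-dimensional. By *complexity* we mean the least number of evaluations that guarantees error at most $\varepsilon$ with probability at least $1/2$, in the worst case over $C$ and $F$. The first corollary gives the cost of localizing either classical hypothesis, or both.

**Corollary 5.1.** *Let $Q=\kappa/\eta\ge2^{20}$ and $0<240\varepsilon\le r_0\le R$. Put $D=R/r_0$. For monotone $F:H\to H$, the complexity has the following order, with absolute constants.*

| $\kappa$-Lipschitzian on | $\eta$-strongly monotone on | Complexity |
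|---|---|---|
| $S(x^*,r_0)$ | $H$ | $D^2+QD+Q\ln(r_0/\varepsilon)$ |
| $H$ | $S(x^*,r_0)$ | $QD+Q\ln(r_0/\varepsilon)$ |
| $S(x^*,r_0)$ | $S(x^*,r_0)$ | $QD^2+Q\ln(r_0/\varepsilon)$ |

*Proof.* By (1.4), $\mathcal N(t)=Q$ for $t\le r_0$. For $t=ar_0$ with $a\ge1$, it equals $\max\{a^2,Qa\}$, $Qa$ and $Qa^2$ in the three rows. Apply Theorems 3.3 and 4.1. □

The second corollary concerns the operators studied in [5].

**Corollary 5.2.** *Let $\eta$ be constant, $\kappa_0\ge2^{20}\eta$, $\omega(r,\tau)=\kappa(r)\tau$ and $\varepsilon=1$. As $R\to\infty$, the complexity has the following order, with constants depending on $\kappa_0/\eta$ and $p$.*

| $\kappa(r)$ | Ambient class | Intrinsic class |
|---|---|---|
| $\kappa_0(1+r)^p$, $0<p\le1$ | $R^p$ | $R^p$ |
| $\kappa_0(1+r)^p$, $p>1$ | $R^{2p/(p+1)}$ | $R^p$ |
| $\kappa_0e^r$ | $R^2/\ln^2R$ | $e^{\Theta(R)}$ |

*Moreover, for every fixed finite $\omega$, the ambient complexity is $o(R^2)$.*

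*Proof.* For large $t$, the infimum in (1.4) is attained up to constants at $r=t$, at $r\asymp t^{1/(p+1)}$, and at $r=\frac12\ln t$, respectively. Also, $\hat{\mathcal N}(t)=\kappa(t)/\eta$. Integrate and apply Theorems 3.3 and 4.1.

For the last assertion, (1.3) gives $\delta(t)\ge r$ as soon as $t\ge r$ and $\eta t\ge\omega(r,r)$. Thus $\delta(t)\to\infty$, and so $I(1,R)=o(R^2)$. □

**Remark 5.3.** Condition (C2) is used only to prove (4.9). We do not know whether it can be removed. Theorem 4.1(ii) concerns a worst-case feasible set, and particular sets $C$ may be easier.

## References

[1] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184**(2020), 71-120.

[2] S. Choudhury, N. Loizou, *Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems*, NeurIPS, 2025.

[3] E. Greenberg, N. Loizou, *Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities*, arXiv:2610.16886.

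[4] B. Grimmer, *Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity*, SIAM J. Optim., **29**(2019), 1350-1365.

[5] S. He, H.K. Xu, *Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators*, Fixed Point Theory, **10**(2009), 245-258.

[6] S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, P. Richtárik, *Clip21: Error feedback for gradient clipping*, arXiv:2305.18929.

[7] Z. Lu, S. Mei, *Primal-dual extrapolation methods for monotone inclusions under local Lipschitz continuity*, arXiv:2206.00973.

[8] Y. Malitsky, *Golden ratio algorithms for variational inequalities*, Math. Program., **184**(2020), 383-410.

[9] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15**(2004), 229-251.

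[10] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] F. Orabona, *Normalized gradients for all*, arXiv:2308.05621.

[13] H. Ou, A. Themelis, P. Latafat, *An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity*, arXiv:2609.15936.

[14] G.B. Passty, *The parallel sum of nonlinear monotone operators*, Nonlinear Anal., **10**(1986), 215-227.

[15] L.D. Popov, *A modification of the Arrow-Hurwicz method for search of saddle points*, Math. Notes, **28**(1980), 845-848.

[16] R.T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 241-250.

[17] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin, *Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators*, arXiv:2611.20296.

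[18] H. Shugart, J.M. Altschuler, *Min-max optimization is strictly easier than variational inequalities*, arXiv:2511.03052.

[19] F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov, M. Alkousa, *Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle*, J. Optim. Theory Appl., **194**(2022), 988-1013.
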